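# HOW DIFFICULT IS REGULARIZATION LEARNING? EXACT RATES FOR TWICE DIFFERENTIABLE DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akaho bounded the mean square generalization error of regularization learning by a product of three factors: a complexity of the loss class, a constant regarded as the difficulty of the problem, and a power of the sample size $n$. For a twice differentiable density $P$ on $\mathbb R^p$, the difficulty is a multiple of $D(P)=\int P^{4/(p+4)}|\Delta P|^{2p/(p+4)}$ and the power is $n^{-4/(p+4)}$. We determine, in every dimension, the best factor that can replace this power uniformly over compactly supported $C^2$ densities and $L^2$-bounded loss classes, when any learning method is allowed. For $p\le3$ no finite factor exists. The factor has exact order $(\log n)/\sqrt n$ for $p=4$, $(\log n/n)^{2/p}$ for $5\le p\le8$, and $(\log n/n)^{4/(p+4)}$ for $p\ge9$. Thus the original rate never holds uniformly, and dimension nine has a faster rate than dimension eight. The last case rests on a weighted gradient inequality, which we prove with an obstacle problem.

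## 1 Introduction

A learner receives $n$ independent samples from an unknown density $P$ and chooses a parameter $\alpha$ to make the expected risk

$$I(\alpha)=\int Q(z,\alpha)P(z)\,dz$$

small. Akaho [1] proposed replacing $P$ by a Parzen estimate with a locally optimized bandwidth. For densities with $s$ derivatives, his theorem states that, for large $n$,

$$\mathrm E[I(\hat\alpha)-\min_\alpha I(\alpha)]^2<\overline D_1D_2\,n^{-2s/(2s+p)},\qquad \overline D_1=\sup_\alpha\int Q(z,\alpha)^2dz.\tag{1}$$

Here $D_2$ is an explicit functional of $P$, interpreted as the difficulty of the problem. It comes from an expansion at a fixed density, so the meaning of "large $n$" depends on $P$. We ask how much learning the value of $D_2$ actually guarantees, and answer this up to constants for $s=2$. This is the case of nonnegative kernels, that is, of adding ordinary noise to the samples.

The closest statistical results are the following.

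1. The same functional gives the asymptotic error of the ideal local bandwidth; see Terrell and Scott [13]. Devroye and Lugosi [4] showed that, on the line and in $L^1$, no data-based local bandwidth matches the ideal one for all densities. Our lower bounds concern every learning method and every dimension.

2. On Besov and Nikol'skii balls, sparse perturbations cause logarithmic losses [5]. Bounded classes with weakly integrable derivatives have a slower regime, of the type $n^{-s/p}$ up to logarithms [3][7]. These results assume a bound on a smoothness norm. The functional $D_2$ is not a norm, and its weight vanishes with $P$. That weight produces the transition between dimensions eight and nine.

Section 2 describes the functional and the inequality needed to use it. Section 3 states the main result, theorem 1, and gives a method attaining it. The proofs are in the appendices.

## 2 The difficulty constant

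### 2.1 Setting

Let $\mathcal P$ be the set of compactly supported $C^2$ probability densities on $\mathbb R^p$. No common bound on their values or supports is imposed. Put

$$\theta=\frac4{p+4},\qquad r=\frac{2p}{p+4}=2-2\theta,\qquad D(P)=\int P^\theta|\Delta P|^r\,dz.$$

For $s=2$, the constant $D_2$ in equation (32) of [1] is $D(P)$ times a number depending only on $p$ and the kernel.

A loss class is a family $\{Q(\cdot,\alpha)\}$ in $L^2$, taken to be compact so that minimizers exist. A learning method may be randomized and may know the loss class. Its generalization error is $\mathcal E=I(\hat\alpha)-\min_\alpha I(\alpha)$.

We write $L=\log n$, $\|\cdot\|$ for the $L^2$ norm, and $B_a$ for the ball of radius $a$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$.

### 2.2 A weighted gradient inequality

Because of the weight $P^\theta$, a density can bend sharply near its zeros at little cost. In high dimension this freedom is limited. We read $|\nabla P|^2/P$ as zero where $P=0$.

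**Proposition 1** *If $p\ge9$, every nonnegative $P\in C_c^2(\mathbb R^p)$ satisfies*

$$\int P^\theta\left(\frac{|\nabla P|^2}{P}\right)^r\le C\int P^\theta|\Delta P|^r.\tag{2}$$

One-dimensional inequalities of this kind were studied by Kałamajska and Peszek [10]. Versions involving the Laplacian, under additional assumptions, appear in [9]. The difficulty in several variables is that integration by parts produces the second derivative in the direction of the gradient, whereas (2) allows only the Laplacian.

Our proof truncates the Laplacian by partial balayage [8] and applies a weighted Bochner identity to each truncation. We take the idea of using an obstacle problem in place of the Calderón–Zygmund decomposition from Ouyang, Spector and Stockdale [11].

## 3 Learning at a given difficulty

### 3.1 Exact generalization capability

Define

$$\varepsilon_n=\begin{cases}1,&p\le3,\\ (\log n)/\sqrt n,&p=4,\\ (\log n/n)^{2/p},&5\le p\le8,\\ (\log n/n)^{4/(p+4)},&p\ge9.\end{cases}$$

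**Theorem 1** *Let $n\ge n_0(p)$.*

*(a) If $p\ge4$, there is an estimate $\hat P$ such that $\mathrm E\|\hat P-P\|^2\le CD(P)\varepsilon_n$ for every $P\in\mathcal P$. For every loss class, minimizing $\int Q(z,\alpha)\hat P(z)dz$ gives*

$$\mathrm E\,\mathcal E^2\le C\,\overline D_1\,D(P)\,\varepsilon_n.$$

*(b) For every $p$, there are a finite loss class with $\overline D_1=1$ and a finite family of $C^\infty$ densities in $\mathcal P$ such that every learning method has*

$$\mathrm E\,\mathcal E^2\ge c\,\varepsilon_n$$

*for some member of the family. These densities satisfy $P\le C$, $\operatorname{supp}P\subset B_C$ and $D(P)\le C$.*

*(c) If $p\le3$, then for any $\delta>0$ the family in (b) can be chosen with $D(P)\le\delta$, with the same constants.*

For $p=4,5,6,7,8,9$, the exponents of $1/n$ are $\frac12,\frac25,\frac13,\frac27,\frac14,\frac4{13}$.

The examples in (b) depend on $n$. They can be combined into one density if differentiability is required only in each variable separately.

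**Corollary 1** *Let $p\ge2$ and $\delta_n\to0$. There is a loss class with $\overline D_1\le1$ such that, for every learning method, some fixed density $P$ has $\mathrm E\,\mathcal E^2\ge\delta_n\varepsilon_n$ for infinitely many $n$. This density is continuous and compactly supported, is $C^\infty$ off the origin and on every line parallel to a coordinate axis, and has $D(P)<\infty$.*

Since $n^\theta\varepsilon_n\to\infty$, no method achieves (1) for $s=2$ under differentiability in each variable alone. The corollary makes no claim about a fixed density with continuous second derivatives.

### 3.2 A method attaining the bound

Let $p\ge4$. We estimate a bounded transform of $P$ at each height and then combine the heights.

Draw $N\sim\mathrm{Poisson}(n/2)$ and keep the first $N$ samples. If $N>n$, output zero. Put

$$\psi(u)=\Pr\{\mathrm{Poisson}(u)\ge3\}.$$

Let $K_a$ be the uniform density on $B_a$, let $G$ be the Newton kernel, with $-\Delta G$ the unit point mass, and let $G_a=G*K_a$. Let $R$ be the power of two in $[n,2n)$. For $a\in2^{\mathbb Z}$ with $a\le R/2$, put $g_a=G_a-G_R$. With a large constant $A=A(p)$, define the closed convex set

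$$\mathcal C=\{\xi\in L^2:\ \|g_a*\xi\|_\infty\le A\sqrt L\,\|g_a\|\ \text{ for all such }a\}.$$

1. For each $t\in2^{\mathbb Z}$, divide the sample points by $h_t=(nt|B_1|/2)^{-1/p}$. Let $Y(x)$ be the indicator that at least three rescaled points lie in $x+B_1$.

2. Let $\hat\varphi$ be the element of least norm in $Y-\mathcal C$, and put $\hat\varphi_t(z)=\hat\varphi(z/h_t)$.

3. Let $\hat P(z)$ be the smallest minimizer over $u\ge0$ of $\sum_t t^2(\hat\varphi_t(z)-\psi(u/t))^2$.

Step 2 is a regularization method with a multiscale constraint on the residual, in the spirit of [3]. The procedure does not use the value of $D(P)$.

### 3.3 The hard examples

For $p\le3$ we have $r<1$, so concentrating the Laplacian on thin shells costs almost nothing. This is the degeneracy of Sobolev spaces with exponent below one [12]. For $p=4$ we hide Newtonian peaks, whose squared norm is spread over order $\log n$ scales.

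For $5\le p\le8$ we hide small holes, around which the density is harmonic. Their size and spacing are the critical ones of Cioranescu and Murat [2]. The edge of a hole can be smoothed at arbitrarily small cost in these dimensions. For $p\ge9$, ordinary sparse bumps are the worst case.

## 4 Concluding remarks

For $s=2$, Akaho's constant supports his power of $n$, up to a logarithm, exactly when $p=4$ or $p\ge9$. In dimensions five to eight it lacks a gradient term. Indeed, (10) below shows that adding the left side of (2) to $D(P)$ restores the rate $(\log n/n)^\theta$ for every $p\ge5$. Together with theorem 1(b), this also shows that (2) is false for $5\le p\le8$.

Like (1), our results restrict the loss class only through $\overline D_1$. A particular network may allow faster learning. We have not treated $s>2$ or the computational cost of the method.

## Appendix A Proof of proposition 1

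Put $\gamma=2/(p+2)$ and $\kappa=(p-1)/p$. Note that $1<r<2$. For $\delta>0$ let

$$U=(P+\delta)^{1+2/p},\quad \Gamma=\frac{|\nabla U|^2}U,\quad f=\Delta U,\quad g=\Big(1+\frac2p\Big)(P+\delta)^{2/p}\Delta P.$$

Then $f=\gamma\Gamma+g$. It suffices to prove $\|\Gamma\|_r\lesssim\|g\|_r$, since letting $\delta\downarrow0$ gives (2).

For weights $\eta,\omega$ on $[0,\infty)$, write $\dot\eta(y)=y\eta'(y)$, and likewise for $\omega$. Define

$$\mathcal M_{\eta,\omega}(y,f,d)=\eta f+(\dot\eta+\dot\omega d)(2f+2d-y)+\omega\,(2fd+d^2/\kappa),$$

with all weights evaluated at $y$. For a positive function $V$ with Hessian $H$, put

$$\Gamma_V=|\nabla V|^2/V,\qquad e=\nabla V/|\nabla V|,\qquad d_V=e\cdot He-\Delta V.$$

On $\{\nabla V=0\}$, where $H=0$ almost everywhere, put $d_V=0$.

**Lemma 1** *Let $V>0$ be constant outside a compact set and lie in $W^{2,q}_{\rm loc}$ for all $q<\infty$. Let $\eta,\omega$ be Lipschitz and piecewise $C^1$, with $\omega\ge0$ and $\omega+\dot\omega\ge0$. Then*

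$$\int\mathcal M_{\eta,\omega}(\Gamma_V,\Delta V,d_V)\le0.$$

*For $V=U$, $\eta=y^{r-1}$ and $\omega=0$, the integral is zero.*

**Proof of lemma 1** The field $X=H\nabla V-\Delta V\,\nabla V$ has distributional divergence $|H|^2-(\Delta V)^2$. Write $He=he+k$ with $k\perp e$. Then

$$\nabla\Gamma_V=\frac{|\nabla V|}V(2He-\Gamma_Ve),\qquad |H|^2\ge h^2+2|k|^2+\frac{(\Delta V-h)^2}{p-1}.$$

It follows that

$$\operatorname{div}\big(\eta(\Gamma_V)\nabla V+\omega(\Gamma_V)X\big)\ge\mathcal M_{\eta,\omega}+2(\omega+\dot\omega)|k|^2.$$

The field has compact support, so its divergence integrates to zero. In the last case the field $\Gamma^{r-1}\nabla U$ is $C^1$ and equality holds. Q.E.D.

**Lemma 2** *Suppose weights $\eta,\omega$ as in lemma 1 satisfy the following conditions.*

*(i) $\omega/\kappa+2\dot\omega$ has a positive lower bound on every bounded interval.*

*(ii) $\mathcal M_{\eta,\omega}$ is bounded below on $\{y\ge0,\ |f|\le1,\ d\in\mathbb R\}$.*

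*(iii) There are solutions, continuous on $[0,\infty)$, of*

$$\dot\eta_*-(r-1)\eta_*=\eta,\qquad \dot\omega_*+(2-r)\omega_*=\omega\tag{3}$$

*such that $m_0+rm_1>0$, where*

$$m_0=\inf_{y\ge0,\,d}\mathcal M_{\eta,\omega}(y,1,d),\qquad m_1=\inf_{0\le y\le1/\gamma,\,d}\mathcal M_{\eta_*,\omega_*}(y,\gamma y,d).$$

*Then $\|\Gamma\|_r\le C\|g\|_r$, with $C$ depending only on $p$ and the weights.*

**Proof of lemma 2** We use the following standard facts about the obstacle problem [6][8]. For bounded, compactly supported $F$ and $\lambda>0$, there is a unique compactly supported $w\ge0$, lying in $W^{2,q}$ for all $q<\infty$, with

$$\Delta w=(\lambda-F)1_{\{w>0\}},\qquad F\le\lambda\ \text{ a.e. on }\{w=0\}.$$

This solution is nondecreasing in $F-\lambda$.

Write $\Omega_\lambda(F)=\{w>0\}$ and $F^\sharp(x)=\sup\{\lambda:x\in\Omega_\lambda(F)\}$, with $\sup\emptyset=0$. Then $F\le F^\sharp$ a.e. Integrating $\Delta w$ gives $\lambda|\Omega_\lambda|=\int_{\Omega_\lambda}F$, and hence $\lambda|\Omega_\lambda|\le2\int_{|F|>\lambda/2}|F|$. Integrating in $\lambda$ gives $\|F^\sharp\|_r\lesssim\|F\|_r$.

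Put $\Lambda=f^\sharp$, $\Lambda'=|g|^\sharp$ and $M=\max(\Lambda,\Lambda')$. Since $f=\gamma\Gamma+g$ and $\Gamma\ge0$,

$$|f|\le M,\qquad\gamma\Gamma\le\Lambda+\Lambda'\le2M\quad\text{a.e.}\tag{4}$$

*Truncation.* Let $w$ solve the obstacle problem for $(f,\lambda)$. Then $f_1=\Delta(U+w)$ satisfies $-|g|\le f_1\le\lambda$. Let $w'$ solve the problem for $(-f_1,\lambda)$, and put $V=V_\lambda=U+w-w'$.

By monotonicity, $\{w'>0\}\subset\Omega_\lambda(|g|)$. On $\{w'>0\}$ we have $\Delta V=-\lambda$, so the minimum principle gives $V\ge\min U>0$. Moreover, almost everywhere:

- $|\Delta V|\le\lambda$;
- $\Delta V=\lambda$ on $\{\Lambda'<\lambda<\Lambda\}$;
- $V$ and its first two derivatives agree with those of $U$ on $\{M<\lambda\}$.

*Integration over the truncation level.* Put

$$\mu_\lambda=\mathcal M_{\eta,\omega}(\Gamma_V/\lambda,\Delta V/\lambda,d_V/\lambda),\qquad j_\lambda=\lambda^2\mu_\lambda-\lambda\eta(0)f.$$

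Lemma 1 applied to $V/\lambda$, together with $\int f=0$, gives $\int j_\lambda\,dx\le0$.

For $\lambda<M$, condition (ii) gives $j_\lambda\ge-C\lambda M$. For $\lambda>M$, the term containing $\eta(0)$ cancels. By (4) and (i), $j_\lambda$ is then a quadratic in $d_U$ with constant term $O(M^2)$, linear coefficient $O(M)$, and leading coefficient at least $c$. So $j_\lambda\ge-CM^2$.

The negative part of $\lambda^{r-3}j_\lambda$ is therefore integrable in $(\lambda,x)$, and Fubini's theorem applies.

The continuous solutions of (3) have the form

$$\eta_*(y)=\nu y^{r-1}-\frac{\eta(0)}{r-1}+\int_1^\infty\lambda^{r-2}\big(\eta(y/\lambda)-\eta(0)\big)d\lambda,\qquad\omega_*(y)=\int_1^\infty\lambda^{r-3}\omega(y/\lambda)\,d\lambda$$

for some $\nu\in\mathbb R$. Define

$$\Theta=\int_0^\infty\lambda^{r-3}j_\lambda\,d\lambda+\nu\,\mathcal M_{y^{r-1},0}(\Gamma,f,d_U).$$

Then $\int\Theta\le0$, and $\Theta=0$ a.e. on $\{M=0\}$. Where $M>0$, split the integral at $\lambda=M$ and use the linearity of $\mathcal M$ in the weights:

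$$\Theta=\int_0^M\lambda^{r-1}\mu_\lambda\,d\lambda+M^r\mathcal M_{\eta_*,\omega_*}(\Gamma/M,f/M,d_U/M).\tag{5}$$

By (i) and the formula for $\omega_*$, the coefficient of $d^2$ in $\mathcal M_{\eta_*,\omega_*}$ is positive. Thus $\min_d\mathcal M_{\eta_*,\omega_*}$ is continuous in $(y,f)$. By (4), (5) and (ii), $\Theta\ge-CM^r$ a.e.

On $E=\{\Lambda'\le\epsilon\Lambda\}$, with $\epsilon<1$, we have $M=\Lambda$, $|f-\gamma\Gamma|\le\epsilon M$ and $\gamma\Gamma\le(1+\epsilon)M$. Also $\mu_\lambda\ge m_0$ for $\epsilon M<\lambda<M$. Hence, uniformly on $E$,

$$\Theta\ge\big(m_0/r+m_1-o(1)\big)M^r\qquad(\epsilon\to0).$$

Fix $\epsilon$ so small that the bracket is positive. Then $\int\Theta\le0$ yields

$$\int M^r\lesssim\int_{E^c}M^r\le\epsilon^{-r}\int(\Lambda')^r\lesssim\int|g|^r.$$

The conclusion follows from (4). Q.E.D.

**Proof of proposition 1** It remains to exhibit the weights.

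*The case $p\ge10$.* Take

$$\eta=\eta_0-y,\quad\omega=3\kappa,\quad\eta_*=-\frac{\eta_0}{r-1}-\frac y{2-r},\quad\omega_*=\frac{3\kappa}{2-r}.$$

Then

$$\min_d\mathcal M_{\eta,\omega}=\eta_0f+\tfrac23y^2-(1+2/p)yf-3\kappa^2f^2,$$

so (i) and (ii) hold. With $B=\frac23-\frac2p-3\kappa^2\gamma^2$,

$$m_0=\eta_0-3\kappa^2-\tfrac38(1+2/p)^2,\qquad m_1\ge\min_y\left(\frac{By^2}{2-r}-\frac{\eta_0\gamma y}{r-1}\right).$$

Optimizing $\eta_0$ gives

$$m_0+rm_1\ge\frac{(p-4)^2(p+2)^2}{64p}B-3\kappa^2-\tfrac38(1+2/p)^2.$$

For $p=10$ this exceeds $3.23-2.97>0$. For $p\ge11$ it exceeds $11.7\cdot0.41-3.6>0$.

*The case $p=9$.* Here $r=18/13$, $\gamma=2/11$ and $\kappa=8/9$. Let $b=(120/169)^{26/3}=0.0514\ldots$ and $t=\sqrt{\max(y,b)}$. Take

$$\eta=\frac32+\frac1t-\frac t2,\qquad\omega=\frac1t.$$

These weights satisfy the hypotheses of lemma 1. For $y>b$,

$$\mathcal M_{\eta,\omega}=\frac32f+\Big(\frac12-f\Big)t+\frac{t^3}4+\frac{(f-1)d}t+\frac{d^2}{8t}.$$

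For $y<b$ the weights are constant, and the minimum over $d$ is $\eta f-\kappa\omega f^2$. Thus (i) and (ii) hold, and

$$m_0=\tfrac32-\sqrt{2/27}>1.227.$$

Choose the solutions of (3) given for $y\ge b$ by

$$\eta_*=-\tfrac{39}{10}-\tfrac{26}{23}y^{-1/2}-\tfrac{13}3y^{1/2}+\tfrac{143}{100}y^{5/13},\qquad\omega_*=\tfrac{26}3y^{-1/2}-5y^{-8/13}.$$

On $[0,b]$ they continue as $\omega_*=\frac{13}8b^{-1/2}$ and $\eta_*=-\frac{13}5\eta(b)+ky^{5/13}$. Here $k>0$, because $\dot\eta_*(b)>2$.

Write $\mathcal M_{\eta_*,\omega_*}(y,\gamma y,d)=A_0+A_1d+A_2d^2$, so that

$$A_0=\frac y{11}(2\eta_*-7\dot\eta_*),\qquad A_1=2\dot\eta_*+\frac y{11}(4\omega_*-7\dot\omega_*),\qquad A_2=\frac98\omega_*+2\dot\omega_*.$$

The minimum over $d$ is $A_0-S$, where $S=A_1^2/(4A_2)$. On $[0,b]$, $A_0$ decreases, $A_1$ is nonnegative and increases, and $A_2$ is constant. So it suffices to consider $b\le y\le5.5$, where

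$$\begin{aligned}A_0&=\tfrac{13}{22}y^{3/2}-\tfrac{13}{23}y^{1/2}-\tfrac9{100}y^{18/13}-\tfrac{39}{55}y,\\ A_1&=\tfrac{26}{23}y^{-1/2}+\tfrac{52}{33}y^{1/2}-\tfrac{3827}{1430}y^{5/13},\\ A_2&=\tfrac{13}{12}y^{-1/2}+\tfrac{55}{104}y^{-8/13}.\end{aligned}$$

On this interval $0.71<y^{3/26}<1.22$. Differentiation then shows that $A_0$ is convex, that $A_1$, $y^{4/13}A_1$ and $A_2$ decrease, and that $y^{8/13}A_2$ increases. Consequently $S$ decreases while $A_1>0$ and increases afterwards. Its maximum on any subinterval is at an endpoint.

Direct evaluation gives the following bounds.

| $y$ | $b$ | 0.1 | 0.3 | 0.8 | 2 | 2.5 | 3.5 | 5.5 |
|---|---|---|---|---|---|---|---|---|
| $A_0\ge$ | −0.160 | −0.235 | −0.443 | −0.717 | −0.782 | −0.651 | −0.181 | 1.442 |
| $S\le$ | 0.625 | 0.394 | 0.126 | 0.007 | 0.049 | 0.092 | 0.186 | 0.370 |

Also $-0.8282<A_0(1.5)<-0.828$ and $|A_0'(1.5)|<0.001$. By convexity, $A_0\ge-0.829$ on $[0.8,2]$, and $A_0$ is monotone on either side of that interval. On the seven successive intervals, $A_0-S$ is therefore at least

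$$-0.860,\quad-0.837,\quad-0.843,\quad-0.878,\quad-0.874,\quad-0.837,\quad-0.551.$$

Hence $m_0+rm_1>1.227-\frac{18}{13}\cdot0.88>0$. Q.E.D.

## Appendix B Proof of theorem 1(a)

**Lemma 3** *Let $p\ge4$ and $0\le\rho\in C_c^2$. Form $Y$ and $\hat\varphi$ as in section 3.2 from a Poisson process with intensity $\rho/|B_1|$ and total mass $n/2$. Put*

$$\varphi=\psi(\rho),\qquad\bar\varphi=\mathrm EY=\psi(K_1*\rho),\qquad W=\frac{\rho|\Delta\rho|+|\nabla\rho|^2}{1+\rho}.$$

*Then*

$$\mathrm E\|\hat\varphi-\varphi\|^2\lesssim b_n\int W^q+\frac1n\int(\varphi+\bar\varphi).$$

*Here $(q,b_n)=(1,L)$ if $p=4$. If $p\ge5$, both $(1,L^{2/p})$ and $(r,L^\theta)$ are allowed.*

**Proof of lemma 3** *Bias.* Let $\chi(u)=u-\log(1+u)$. Since $\psi'(u)=u^2e^{-u}/2$, we have $\psi'\lesssim\chi'$ and $|\Delta\varphi|+|\Delta\chi(\rho)|\lesssim W$. Therefore

$$|K_1*\chi(\rho)-\chi(\rho)|\lesssim(G-G_1)*W.$$

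Let $X,X'$ be the values of $\rho$ at two independent uniform points of $x+B_1$. Convexity and the Poincaré inequality give

$$\begin{aligned}0\le\mathrm E\chi(X)-\chi(\mathrm EX)&\le\tfrac12\mathrm E(\chi'(X)-\chi'(X'))(X-X')\\&\le2\mathrm E\big(\sqrt{1+X}-\sqrt{1+X'}\big)^2\lesssim K_1*W(x).\end{aligned}$$

The kernel $G-G_1$ is nonnegative and integrable, and $|\bar\varphi-\varphi|\le1$. Young's inequality thus gives

$$\|\bar\varphi-\varphi\|^2\lesssim\int W^q\qquad(1\le q\le2).\tag{6}$$

*Noise.* Let $\Phi=\operatorname{dist}(\cdot,\mathcal C)^2$, a convex function. Tile space by cubes of side 2, and colour them with $2^p$ colours so that cubes of one colour are at distance at least 2. The restrictions $Y_k$ of $Y$ to the cubes of one colour are independent.

By Jensen's inequality and symmetrization, $\mathrm E\Phi(Y-\bar\varphi)$ is at most the average over colours of $\mathrm E\Phi(\zeta)$. Here $\zeta=2^{p+1}\sum_k\sigma_kY_k$, with independent random signs $\sigma_k$.

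Condition on the process, which has $N$ points. For fixed $a$ and $x$, Hoeffding's inequality gives

$$\Pr\{|g_a*\zeta(x)|>\tfrac A2\sqrt L\,\|g_a\|\}\le2n^{-cA^2}.$$

For $1\le a\le R/2$, the function $g_a*\zeta$ is $CN$-Lipschitz and is supported within distance $R+1$ of the points. Also $\|g_a\|\gtrsim R^{2-p/2}$. A net of at most $CN^{p+1}n^C$ pairs $(a,x)$ therefore controls all these constraints.

The constraints with $a<1$ follow from the one with $a=1$, since $|(g_a-g_1)*\zeta|\le C$ and $\|g_a\|\ge\|g_1\|\ge c$. So, for large $A$, the conditional probability that $\zeta\notin\mathcal C$ is at most $CN^{p+1}n^{-p-2}$.

We have $\Phi(\zeta)\lesssim1_{\{\zeta\notin\mathcal C\}}\int Y$. Given $Y(x)=1$, the number $N$ is stochastically at most $3+\mathrm{Poisson}(n/2)$. Hence

$$\mathrm E\Phi(Y-\bar\varphi)\lesssim n^{-1}\int\bar\varphi.\tag{7}$$

*An oracle inequality.* Let $\varphi'$ be the point of $Y-\mathcal C$ nearest to $\bar\varphi$. Since $\hat\varphi$ has least norm in this convex set,

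$$\|\varphi'-\hat\varphi\|^2\le\langle\varphi'-\hat\varphi,\varphi'\rangle.$$

Also $\varphi'-\hat\varphi\in2\mathcal C$. For any finite sum $u=\sum_ag_a*f_a$, write $\varphi'=(\varphi'-u)+u$ in the second argument. This yields

$$\|\hat\varphi-\varphi\|^2\lesssim\|\varphi-u\|^2+\sqrt L\sum_a\|g_a\|\,\|f_a\|_1+\|\bar\varphi-\varphi\|^2+\Phi(Y-\bar\varphi).\tag{8}$$

*Choice of $u$.* Put $f=-\Delta\varphi$, so that $\varphi=G*f$ and $G_a*f=K_a*\varphi$. Since $\int\varphi\le\int\rho\lesssim n$,

$$\|K_R*\varphi\|^2\lesssim R^{-p}\Big(\int\varphi\Big)^2\lesssim n^{-1}\int\varphi.$$

We use $\|G-G_a\|_1\lesssim a^2$. We also use $\|g_1\|\lesssim\sqrt L$ for $p=4$, and $\|g_a\|\lesssim a^{2-p/2}$ for $p\ge5$.

For $q=1$ take $u=g_a*f$, with $a=1$ if $p=4$ and $a\asymp L^{1/p}$ otherwise. Since $0\le\varphi\le1$, we have $\|\varphi-K_a*\varphi\|^2\lesssim a^2\|f\|_1$. The first two terms of (8) are thus at most $Cb_n\|f\|_1+Cn^{-1}\int\varphi$.

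For $q=r$ put $\tau_a=\sqrt L\,a^{-2-p/2}$, so that $a^4\tau_a^{2-r}=L^\theta$. Take

$$f_a=f1_{\{\tau_{2a}<|f|\le\tau_a\}}\quad(a<R),\qquad f_R=f1_{\{|f|\le\tau_R\}},\qquad u=\sum_{a<R}g_a*f_a.$$

Then $\varphi-u=K_R*\varphi+\sum_{a\le R}v_a$, where $v_a=(G-G_a)*f_a$. We have $\|v_a\|_1\lesssim a^2\|f_a\|_1$ and $\|v_a\|_\infty\lesssim\sqrt L\,a^{-p/2}$. Consequently

$$\Big\|\sum_{a<R}v_a\Big\|^2\le2\sum_{a\le a'<R}\|v_a\|_1\|v_{a'}\|_\infty\lesssim\sum_{a<R}a^4\tau_a\|f_a\|_1\lesssim L^\theta\int|f|^r.$$

The same sum bounds the second term of (8). Finally, $\|v_R\|^2\lesssim R^4\|f_R\|^2\le L^\theta\int|f|^r$. Combining these estimates with (6), (7) and $|f|\lesssim W$ proves the lemma. Q.E.D.

**Proof of theorem 1(a)** We may analyze the estimate as if all $N$ samples were available. The event $N>n$ adds at most $2\|P\|^2/n$ to the risk.

For $u,v\ge0$,

$$(u-v)^2\lesssim\sum_tt^2(\psi(u/t)-\psi(v/t))^2,\qquad\sum_tt^2\psi(u/t)\lesssim u^2.$$

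For the first inequality, keep only the term with $\max(u,v)/t\in[1,2)$. For the second, use $\psi(u)\le\min(1,u^3)$. The curve $u\mapsto(t\psi(u/t))_t$ is continuous and proper in $\ell^2$, so step 3 has a minimizer wherever its objective is finite. The triangle inequality gives

$$\|\hat P-P\|^2\lesssim\sum_tt^2\|\hat\varphi_t-\psi(P/t)\|^2.\tag{9}$$

At height $t$, lemma 3 applies with $\rho(x)=P(h_tx)/t$. In the original coordinates,

$$W=\frac{h_t^2\,P\,T}{t(t+P)},\qquad T=|\Delta P|+\frac{|\nabla P|^2}P.$$

For the allowed values of $q$ we have $0<2-q-2q/p<q$. Summing geometric series on $t\le P$ and $t>P$ gives

$$\sum_tt^2W^q\lesssim n^{-2q/p}P^{2-q-2q/p}T^q.$$

The remainder terms in lemma 3 sum to at most $Cn^{-1}\|\sup_aK_a*P\|^2\lesssim n^{-1}\|P\|^2$, by the Hardy–Littlewood maximal theorem. Thus (9) gives

$$\mathrm E\|\hat P-P\|^2\lesssim b_nn^{-2q/p}J_q+\frac{\|P\|^2}n,\qquad J_q=\int P^{2-q-2q/p}T^q.\tag{10}$$

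Integration by parts, first with $P+\delta$ in place of $P$, gives

$$(1-2/p)\int P^{-2/p}|\nabla P|^2=-\int P^{1-2/p}\Delta P.$$

Hölder's inequality then gives $J_1\lesssim D(P)^{1/r}\|P\|^{2-2/r}$. On the other hand, $\int P=1$ and the Sobolev inequality for $P^{1-1/p}$ give

$$\|P\|^2\le\|P\|_{2(p-1)/(p-2)}^{2-2/p}\lesssim J_1.$$

Hence $\|P\|^2\lesssim J_1\lesssim D(P)$ for all $p\ge4$.

For $4\le p\le8$, use (10) with $q=1$. For $p\ge9$ use $q=r$: then $2r/p=\theta$, and $J_r=\int P^\theta T^r\lesssim D(P)$ by proposition 1. Finally, the Cauchy–Schwarz inequality gives $\mathcal E\le2\overline D_1^{1/2}\|\hat P-P\|$. Q.E.D.

## Appendix C Proofs of the lower bounds

Let $P_0$ be smooth, with $0\le P_0\le1$, equal to 1 on $[-2,2]^p$ and supported in $B_{4\sqrt p}$. We use the notation $D(P_0)$ although $P_0$ is not normalized.

**Lemma 4** *Let $0\ne v\in C_c^\infty(B_1)$ with $|v|\le1$. Suppose $S\ge16$ points $s_i\in B_1$ satisfy*

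$$\langle v(\cdot-s_i),v(\cdot-s_j)\rangle\le\tfrac12\|v\|^2\quad(i\ne j),\qquad\ell^p:=\frac{\log S}{4n\|v\|^2}\le1.$$

*Then there are a finite loss class with $\overline D_1=1$ and finitely many smooth densities $P_\beta\le1$, supported in $B_{4\sqrt p}$, such that every method has $\max_\beta\mathrm E\,\mathcal E^2\gtrsim\|v\|^2$. Moreover,*

$$D(P_\beta)\le D(P_0)+\ell^{-2r}\mathcal D(v),\qquad\mathcal D(v)=\int(1+v)^\theta|\Delta v|^r.$$

**Proof of lemma 4** Place $M=\lfloor1/\ell\rfloor^p$ disjoint cubes of side $4\ell$, with centres $z_j$, in $[-2,2]^p$. Put $w_{j,i}(z)=v((z-z_j)/\ell-s_i)$ and $\sigma^2=\ell^p\|v\|^2$. For $\alpha,\beta\in\{1,\dots,S\}^M$ define

$$P_\beta=\frac1Z\Big(P_0+\sum_jw_{j,\beta_j}\Big),\qquad Q(\cdot,\alpha)=-\frac1{\sigma\sqrt M}\sum_jw_{j,\alpha_j}.$$

The normalizer $Z$ does not depend on $\beta$, and $2^p\le Z\le C$. The bound on $D(P_\beta)$ follows by scaling.

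Let $e$ be the fraction of indices with $\hat\alpha_j\ne\beta_j$. The assumption on inner products gives

$$\mathcal E\ge\frac{\sigma\sqrt M}{2Z}\,e\gtrsim\|v\|\,e.\tag{11}$$

Choose $\beta$ uniformly and condition on all its coordinates except $\beta_j$. Let $P'$ be the density obtained by omitting the $j$th perturbation, with normalizer $Z'\le2Z$. Direct calculation gives

$$\chi^2(P_\beta\,\|\,P')\le Z'\sigma^2/Z^2\le\sigma^2.$$

The conditional mutual information between $\beta_j$ and the sample is therefore at most $n\sigma^2=\frac14\log S$. By Fano's inequality, $\Pr\{\hat\alpha_j\ne\beta_j\}\ge\frac12$. Hence $\mathrm Ee\ge\frac12$, and (11) finishes the proof. Q.E.D.

**Proof of theorem 1(b) and (c)** For $p\ge4$ fix $P_0$, and fix $\zeta\in C_c^\infty(B_1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{1/2}$. In each such case we construct $v$ with $\|v\|^2\asymp\varepsilon_n$, $\log S\asymp L$ and $\ell^{-2r}\mathcal D(v)\lesssim1$. Then $\ell\to0$, so lemma 4 applies for large $n$.

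*The case $p\ge9$.* Take $v(x)=\zeta(x/a)$ with $a^p=(L/n)^\theta$. There are $S\asymp a^{-p}$ translates with disjoint supports. Since $2r=p\theta$,

$$\ell^{-2r}\mathcal D(v)\asymp(na^p/L)^\theta a^{p-2r}=1.$$

*The case $p=4$.* Take $v=\zeta\,a^2/(a^2+|x|^2)$ with $a^4=n^{-1/2}$. Then $\|v\|^2\asymp a^4\log(1/a)$. In $\mathbb R^4$,

$$\Delta\frac{a^2}{a^2+|x|^2}=-\frac{8a^4}{(a^2+|x|^2)^3},$$

so $\mathcal D(v)\lesssim a^2$, including the cutoff terms.

Two translates at distance $d\le2$ have inner product at most $Ca^4\log(4/d)$. We may therefore take shifts separated by $a^c$, for a small fixed $c>0$. This gives $\log S\asymp L$ and $\ell^4\asymp n^{-1/2}$. As $r=1$, we obtain $\ell^{-2r}\mathcal D(v)\lesssim1$.

*The case $5\le p\le8$.* Let $a^p=(L/n)^{2/p}$ and $u(x)=1-(a/|x|)^{p-2}$. This function is harmonic off the origin. Fix a smooth probability density $k$ supported in $(1,2)$. For large $T$, define $F$ by $F=0$ on $(-\infty,0]$, $F'(0)=0$, and

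$$F''(u)=\frac1{Tu}\,k\Big(\frac{-\log u}T\Big)\qquad(u>0).$$

Then $F$ is smooth and convex, $0\le F(u)\le u_+$, and $F(u)=u-u_0$ for $u\ge e^{-T}$, where $0<u_0<e^{-T}$. Put

$$v=\zeta\left(\frac{F(u)}{1-u_0}-1\right).$$

This function is smooth, equals $-1$ on $B_a$, and satisfies $|v|\le\min\{1,2(a/|x|)^{p-2}\}$. Since $p>4$, we have $\|v\|^2\asymp a^p$, and translates separated by $Ca$ meet the condition on inner products. Both facts hold uniformly in $T$. Thus we can take $S\asymp a^{-p}$, and then $\ell^2\asymp a^{p-2}$.

The Laplacian of $v$ is supported in the cutoff annulus and in the shell $\{0<u<e^{-T}\}$. The annulus contributes $O(a^{(p-2)r})$ to $\mathcal D(v)$. On the shell, $\Delta F(u)=F''(u)|\nabla u|^2$, so its contribution is at most

$$C_a\int_0^1u^\theta F''(u)^r\,du=C_aT^{1-r}\int_1^2k(s)^re^{-Ts(8-p)/(p+4)}\,ds,$$

with $C_a$ independent of $T$. This tends to zero as $T\to\infty$, because $r>1$ and $p\le8$. For large $T$ we therefore have $\mathcal D(v)\lesssim a^{(p-2)r}\asymp\ell^{2r}$.

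*The case $p\le3$.* Consider a continuous radial function that equals 1 on a ball, vanishes outside a larger ball, and is harmonic in between. After mollification at scale $\tau$, its Laplacian is $O(1/\tau)$ and is supported on a set of volume $O(\tau)$. So the integral of the $r$th power of its absolute value is $O(\tau^{1-r})$.

Use such functions for both $P_0$ and $v$, with fixed radii that allow 16 disjoint translates of $v$. Then $\|v\|\asymp1$ and $\ell^p\asymp1/n$, uniformly for small $\tau$. Since $r<1$, letting $\tau\to0$ at fixed $n$ makes every $D(P_\beta)$ arbitrarily small. Q.E.D.

**Proof of corollary 1** For $k\ge1$, take the family and loss class just constructed for a sample size $n_k$. Rescale them into the ball with centre $2^{-k}(1,\dots,1)$ and radius $2^{-k-2}$, keeping unit mass and unit $L^2$ norm respectively. These balls are disjoint.

Mix the densities with weights $\pi_k$ proportional to $2^{-k(p+1)}$. Add the losses with weights $2^{-k}$, using a separate parameter in each ball. The resulting loss class is compact and has $\overline D_1\le1$.

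The $k$th piece has height $O(2^{-k})$ and contributes $O(\pi_k^{2-\theta}2^{kp})=O(2^{-k})$ to $D(P)$. Every line parallel to a coordinate axis meets only finitely many balls. So the mixture has the stated regularity.

Let $e_k$ be the fraction of errors in the $k$th ball at sample size $n_k$. The generalization error is additive over the balls, so (11) gives $\mathcal E\ge c_k\sqrt{\varepsilon_{n_k}}\,e_k$, with $c_k>0$ independent of $n_k$. Choose $n_k$ increasing, with $\delta_{n_k}\le c_k^2/9$.

Choose the parameters of all the balls independently and uniformly. Given those of the other balls, a sample from the mixture can be simulated from an equally large sample from the $k$th density. The Fano bound therefore still gives $\mathrm Ee_k\ge\frac12$ on average over the parameters.

Since $e_k\le1$, the reverse Fatou lemma yields one parameter sequence with $\limsup_k\mathrm Ee_k\ge\frac12$. For that density, $\mathrm E\,\mathcal E^2\ge\delta_{n_k}\varepsilon_{n_k}$ for infinitely many $k$. Q.E.D.
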